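\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\bits}{\{0,1\}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\title{A Cube-Root Law for the Independence of Monotone Sets}
\author{Claude}
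\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how independent the bits of a uniformly random zero of a monotone
Boolean function can be. For a balanced function of $m$ variables, the bits can
be identically distributed and exactly $t$-wise independent for $t$ of order
$m^{1/3}$, and for no larger order. More generally, acceptance probability
$2^{-w}$ requires $\Theta(t(t+w)^2)$ variables, and rejection probability
$2^{-w}$ requires $\Theta(w+t^3/w^2)$. The same exponent governs gaps in the
Fourier spectrum: a nonconstant monotone function with no weight on levels $2$
through $Cm^{1/3}$ is a dictator, and this fails for a smaller constant.

We prove two results related to learning. The statistical-query complexity of
learning monotone functions of total influence $K$ to error $\eps$ is
$2^{\Theta(K^2/\eps^2)}$, up to a polynomial in the dimension, once the
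dimension is at least $2^{K/\eps}$. Thus the O'Donnell--Servedio algorithm has
the optimal exponent. Also, the exponent $\log t$ in the size of the monotone DNF
gates of Foroughmand-Araabi and Goliaei is necessary.
\end{abstract}

\section{Introduction and main results}\label{sec:intro}

Foroughmand-Araabi and Goliaei~\cite{FG26} recently showed that monotone DNF is
not evolvable under the uniform distribution. Their proof rests on a monotone
gate whose rejected inputs look like a product distribution on every small set of
coordinates. Let $G:\bits^m\to\bits$ accept a uniform input $X$ with probability
$p\in(0,1)$, put $q=1-p$, and let $\nu$ be the law of $X$ given $G(X)=0$. In
their terminology, $G$ has \emph{$(t,\xi,\alpha)$-product contact} if, for all
$|S|\le t$ and $z\in\bits^S$,
\[
 1-\xi\ \le\ \frac{\nu(X_S=z)}{\alpha^{|z|}(1-\alpha)^{|S|-|z|}}\ \le\ 1+\xi .
\]
We say that $G$ has \emph{exact contact of order $t$} if this holds with $\xi=0$
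for some $\alpha\in(0,1)$. Equivalently, the uniform distribution on $G^{-1}(0)$
is $t$-wise independent with equal, nondegenerate marginals.

For fixed $t$ and $w\to\infty$, Theorem~5.1 of~\cite{FG26} supplies a monotone
DNF gate with $m=O_t(w^2)$, $p=2^{-w+o(w)}$, error $\xi\le2^{-w^2}$, and
$p^{-O(\log t)}$ terms. This raises three questions. Can the error be zero? How
large can $t$ be in terms of $m$? Is the exponent $\log t$ needed? We answer all
three.

Without monotonicity there is no obstruction, since parity has exact contact of
order $m-1$. For monotone functions, earlier work points to the scale $\sqrt m$.
Bshouty and Tamon~\cite{BT96} showed that most of the Fourier weight lies below
level $O(\sqrt m)$, and Talagrand's random DNF~\cite{Tal96} has constant weight
at that scale. Dachman-Soled et al.~\cite{DFT+15} found monotone functions that
are close in $L^1$ to bounded functions with no Fourier weight below level
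$\Omega(\sqrt m/\log m)$. For exact contact, however, the correct scale is
$m^{1/3}$.

Whether a given set \emph{supports} some $t$-wise independent distribution is a
different question, studied in~\cite{AH11,BGP12}. Kuperberg, Lovett, and
Peled~\cite{KLP17} construct small sets whose uniform distribution is exactly
$t$-wise independent, with no monotonicity constraint. We know of no earlier
construction of monotone gates with exact contact of unbounded order.

\subsection{Main bounds on the order of contact}

Throughout, $\log$ has base $2$, and $c,C$ denote positive absolute constants
that may differ between statements.

\begin{theorem}[The order of exact contact]\label{thm:contact}
Let $m\ge t\ge2$ and $w\ge1$ be integers.
\begin{enumerate}
\item[(a)] A monotone gate on $m$ variables with $p=2^{-w}$ and exact contact of
order $t$ exists if $m\ge Ct(t+w)^2$, and does not exist if $m<ct(t+w)^2$.
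\item[(b)] A monotone gate on $m$ variables with $q=2^{-w}$ and exact contact of
order $t$ exists if $m\ge C(w+t^3/w^2)$, and does not exist if $m<c(w+t^3/w^2)$.
\end{enumerate}
\end{theorem}

The case $w=1$ is the cube-root law. Taking $w=t$ in (b) gives a simplicial
complex on $m$ vertices, other than a simplex, whose uniformly random face is
$\Omega(m)$-wise independent.

Write $\chi_S(x)=\prod_{i\in S}(2x_i-1)$ and $\widehat G(S)=\E[G\chi_S]$. A
nonconstant Boolean function with no Fourier weight above level $1$ depends on
one variable, and Friedgut, Kalai, and Naor~\cite{FKN02} proved that this fact is
stable. For a monotone function it suffices to inspect $\Theta(m^{1/3})$ levels.

\begin{theorem}[Gaps in the Fourier spectrum]\label{thm:gap}
Let $t\ge2$.
\begin{enumerate}
\item[(a)] Suppose that $G:\bits^m\to\bits$ is monotone, is neither constant nor
a dictator, and has $\widehat G(S)=0$ for all $2\le|S|\le t$. Then
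$\lfloor t/2\rfloor^3\le24m$.
\item[(b)] If $m\ge Ct^3$, there is a balanced monotone $G:\bits^m\to\bits$ with
equal influences and $\widehat G(S)=0$ for all $2\le|S|\le t$.
\end{enumerate}
\end{theorem}

The gates in Theorem~\ref{thm:contact} need not be small DNFs. The next result
bounds the number of terms from below. It allows approximate contact, so it
applies to the gates of~\cite{FG26}.

\begin{theorem}[The number of terms]\label{thm:terms}
There is an absolute constant $t_0$ such that the following holds for
$m\ge t\ge t_0$. If a monotone DNF with $s$ terms on $m$ variables has
$0<p\le1/2$ and $(t,\xi,\alpha)$-product contact with $\xi\le p(8m)^{-t}$, then
\[
 s\ \ge\ (2^tm/p)^{c\log t}.
\]
\end{theorem}

\begin{remark}
For fixed $t\ge t_0$, the bound $p^{-O(\log t)}$ of~\cite{FG26} is therefore
optimal up to the constant in the exponent. Theorem~\ref{thm:terms} also limits
the random-permutation argument of that paper, whose lower bounds have the form
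$p^{-O(t)}$. At the stated precision, both $t$ and $\log(1/p)$ are
$O(\log s/\log t)$. Treating $t\le\sqrt{\log s}$ and $t>\sqrt{\log s}$ separately
gives $p^{-t}\le s^{O(\log s/(\log\log s)^2)}$. Such gates cannot yield a lower
bound of $s^{\Omega(\log s)}$ in this way.
\end{remark}

\subsection{Learning monotone functions of bounded influence}

The \emph{total influence} of $G$ is $I(G)=\sum_iI_i(G)$, where $I_i(G)$ is the
probability that flipping the $i$th bit of $X$ changes $G$. A statistical-query
(SQ) learner for a target $F:\bits^n\to\bits$ asks for expectations of
$[-1,1]$-valued functions of $(X,F(X))$, with $X$ uniform. It receives each with
adversarial additive error at most $\tau$. It may be randomized, adaptive, and
computationally unbounded. Its output $h:\bits^n\to[0,1]$ has error
$\E|h(X)-F(X)|$.

Suppose $F$ is monotone with $I(F)\le K$, where $K\ge1$, and put $d=K/\eps$. By
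Friedgut's theorem~\cite{Fri98}, all but $\eps$ of the Fourier weight lies on
sets of $O(d)$ variables, each of influence at least $2^{-O(d)}$. Influences of a
monotone function are degree-one coefficients, so these variables can be found
and the relevant coefficients estimated. This is the method of O'Donnell and
Servedio~\cite{OS07}. Its query count and inverse tolerance are at most
\begin{equation}\label{eq:upper}
 \poly(n)\cdot\min\{n,2^d\}^{O(d)}.
\end{equation}
For fixed $\eps$, only $2^{O(K\log(2K))}$ coefficients matter~\cite{KKL+20}, so
one might hope to improve the quadratic exponent. The lower bounds
of~\cite{FLS11,FG26} for shallow monotone formulas do not exclude this. Exact
gates do.

\begin{theorem}[Tight SQ bound]\label{thm:sq}
There is an absolute constant $\eps_0>0$ such that the following holds. Let
$K\ge1$, $0<\eps\le\eps_0$, $d=K/\eps$, and $n\ge d^{20}$. Suppose an SQ learner
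makes at most $Q$ queries of tolerance $\tau$ and, for every monotone
$F:\bits^n\to\bits$ with $I(F)\le K$, achieves error at most $\eps$ with
probability at least $2/3$. Then
\[
 Q\tau^{-2}\ \ge\ \min\{n,2^d\}^{cd}.
\]
\end{theorem}

\begin{corollary}
Fix $0<\eps\le\eps_0$. Monotone functions of total influence at most $K(n)\ge1$
can be learned to error $\eps$ with $Q,\tau^{-1}\le\poly(n)$ if and only if
$K(n)=O(\sqrt{\log n})$. If this condition fails, the class is not evolvable
under the uniform distribution with resources polynomial in $n$ and $1/\eps$.
\end{corollary}
\begin{proof}
Sufficiency is \eqref{eq:upper}. For necessity, apply Theorem~\ref{thm:sq} with
influence bound $\min\{K(n),\eps\log n\}$. Evolvability implies SQ learnability
with polynomially related resources~\cite{Fel08}.
\end{proof}

\section{Proof overview}\label{sec:overview}

The exponent $1/3$ comes from two competing constraints. To tests of degree $t$,
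a balanced gate with contact looks like a function of the Hamming weight with
slope about $I(G)/m$. Nonnegative polynomials of degree $t$ can probe weights at
distance about $\sqrt{mt}$ from the middle layer, and there the apparent
acceptance probability must still lie in $[0,1]$. Hence $I(G)=O(\sqrt{m/t})$. On
the other hand, much of the variance lies above level $t$, so $I(G)=\Omega(t)$.
Section~\ref{sec:variables} makes this precise. For a DNF of width $W$, the
acceptance probability is a bounded analytic function of the bias at scale $1/W$.
Then $t$ derivatives control it out to distance about $(\log t)/W$, which gives
Theorem~\ref{thm:terms} in Section~\ref{sec:terms}.

The existence results follow from one realization theorem, stated in
Section~\ref{sec:realization}. It says that a sufficiently steep function of the
Hamming weight, with integral moments, has exactly the same low-degree part as
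some monotone Boolean function. In Section~\ref{sec:sq} we insert the resulting
gates into the random-permutation prior of~\cite{FG26}.

The realization theorem is proved in three steps. We first replace the target by
a $[0,1]$-valued profile with the same moments (Section~\ref{sec:profile}). Next
we use a variant of Talagrand's random DNF~\cite{Tal96}, with a density of terms
that varies from layer to layer, to build two nested monotone functions. They
nearly have the right moments, and every Boolean function between them is
monotone (Section~\ref{sec:random}). Finally, we remove the remaining error
(Section~\ref{sec:exact}). A fractional correction comes from duality and
hypercontractivity, in the spirit of~\cite{AH11,DFT+15}. We round it at a vertex
of a polytope, as in~\cite{BF81}, and cancel the integer remainder on an antichain
reserved in advance. That last step borrows the ideas of signed
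designs~\cite{GJ73} and absorption (see~\cite{Kee14}).

\paragraph{Notation and standard facts.}
Norms and inner products refer to the uniform distribution. We write $g^{\le t}$
and $g^{>t}$ for the parts of $g$ of Fourier degree at most $t$ and above $t$. Put
\[
 x^S=\prod_{i\in S}x_i,\qquad y=\sum_i\chi_i=2|x|-m,\qquad
 u_j=\binom mj^{-1/2}\sum_{|S|=j}\chi_S .
\]
The $u_j$ form an orthonormal basis of the symmetric functions, which we identify
with functions of $k=|x|$. We use the following facts; see~\cite{OD14}. For
monotone $G:\bits^m\to\bits$,
\begin{equation}\label{eq:influence}
 I_i(G)=2\widehat G(\{i\}),\qquad
 I(G)=4\sum_S|S|\widehat G(S)^2\ge4t\norm{G^{>t}}_2^2 .
\end{equation}
The edge-isoperimetric inequality says $I(G)\ge2p\log(1/p)$. Talagrand's
inequality~\cite{Tal94} says $pq\le C\sum_iI_i(G)/\ln(e/I_i(G))$. Bonami's
inequality says $\norm P_4\le3^{t/2}\norm P_2$ if $\deg P\le t$.

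\section{From contact to many variables}\label{sec:variables}

\begin{lemma}\label{lem:test}
For $2\le t\le m$ there is a symmetric polynomial $P\ge0$ of degree at most $t$
with $\E P=1$ and $\E[yP]\le-\sqrt{mt/6}$.
\end{lemma}
\begin{proof}
Take $j=\lfloor t/2\rfloor$ and $P=(u_{j-1}-u_j)^2/2$. Complementing all bits
shows that $\E[yu_i^2]=0$. Each character of degree $j$ occurs $j$ times in
$y\sum_{|S|=j-1}\chi_S$, so $\E[yu_{j-1}u_j]=\sqrt{j(m-j+1)}$. Finally,
$j\ge t/3$ and $m-j+1\ge m/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}(a)]
Put $r=\lfloor t/2\rfloor$; we may assume $r\ge2$. Replacing $G$ by
$1-G(\one-x)$ if necessary, assume $p\le1/2$. Order the coefficients
$b_i=\widehat G(\{i\})\ge0$ decreasingly. Since $G$ is not affine, it has a
nonzero coefficient above level $t$. It thus depends on more than $t$ variables,
so $m>2r$ and $b_{r+1}>0$.

Obtain $G'$ by setting the first $r$ variables to zero. Its coefficients of degree
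at most $r$ involve only coefficients of $G$ of degree at most $2r$. Hence
\[
 (G')^{\le r}=p'+\sum_{i>r}b_i\chi_i,\qquad p'=p-\sum_{i\le r}b_i .
\]
As $G'$ is nonconstant, $0<p'\le1/2$. It also follows that $b_i\le1/(2r)$ for
$i>r$. Let $\sigma=\sum_{i>r}b_i$. Parseval's identity and \eqref{eq:influence}
give
\[
 \frac{p'}2\le p'(1-p')=\sum_{i>r}b_i^2+\norm{(G')^{>r}}_2^2
 \le\frac\sigma{2r}+\frac\sigma{2r}.
\]
Take $P$ from Lemma~\ref{lem:test} with degree bound $r$ on the remaining $m-r$
variables. By symmetry, $0\le\E[G'P]\le p'-\sigma\sqrt{r/(6m)}$. Therefore
$r/2\le\sigma/p'\le\sqrt{6m/r}$.
\end{proof}

In the rest of this section and the next, $G$ is a monotone gate with
$(t,\xi,\alpha)$-product contact, where $2\le t\le m$ and $\xi\le1$. Put
\[
 N=1-G,\qquad a=1-2\alpha,\qquad \Lambda=\ln(1/q).
\]
Since $\widehat N(S)=q\,\E_\nu\chi_S$, contact implies
\begin{equation}\label{eq:coeff}
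 \bigl|\widehat N(S)-q(-a)^{|S|}\bigr|\le\xi\qquad(|S|\le t).
\end{equation}
By Fourier inversion, exact contact is equivalent to
\begin{equation}\label{eq:exact}
 N^{\le t}=\Bigl(q\prod_i(1-a\chi_i)\Bigr)^{\le t}.
\end{equation}
If $a^2m\le\Lambda/2$, then \eqref{eq:coeff} and Parseval's identity give
\begin{equation}\label{eq:high}
 \norm{G^{>t}}_2^2\ge q-q^2e^{a^2m}-3\xi m^t
 \ge q(1-\sqrt q)-3\xi m^t\ge\frac{pq}2-3\xi m^t .
\end{equation}

\begin{lemma}\label{lem:bias-upper}
If the contact is exact, then $0\le a\sqrt{mt}\le8\Lambda$.
\end{lemma}
\begin{proof}
We have $qa=\widehat G(\{i\})\ge0$. The relative entropy of $\nu$ with respect to
the uniform distribution is $\Lambda$. Subadditivity of entropy and Pinsker's
inequality give $a^2m\le2\Lambda$. If $a>1/2$, then
$a\sqrt{mt}\le2a^2m\le4\Lambda$.

If $a\le1/2$, then $\ln\prod_i(1-a\chi_i)\ge-ay-a^2m$. Use \eqref{eq:exact} and
Jensen's inequality for the probability density $P$ of Lemma~\ref{lem:test}:
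\[
 1\ge\E[NP]=q\,\E\Bigl[P\prod_i(1-a\chi_i)\Bigr]
 \ge q\exp\bigl(a\sqrt{mt/6}-a^2m\bigr).
\]
Thus $a\sqrt{mt/6}\le3\Lambda$.
\end{proof}

\begin{lemma}\label{lem:bias-lower}
If $p\le1/2$ and $\xi\le p(8m)^{-t}$, then $am\ge cp\,(t+\log(m/p))$.
\end{lemma}
\begin{proof}
The edge-isoperimetric inequality gives $\sum_i\widehat G(\{i\})\ge p$. By
\eqref{eq:coeff}, $qa\ge p/m-\xi>\xi$. Hence $a>0$ and $I_i(G)\le4a$ for all $i$.
If $4a\le\sqrt{p/m}$, Talagrand's inequality gives $am\ge cp\log(m/p)$. Otherwise
$am\ge(p/4)\sqrt{m/p}$, and the same bound holds.

It remains to show that $am\ge pt/8$. For $|S|=t$,
\[
 (1-\xi)\Bigl(\frac{1+a}2\Bigr)^t\le\nu(X_S=0)\le\frac{2^{-t}}q .
\]
Thus $t\ln(1+a)\le3p$, and so $a\le6p/t$. If $am>pt/6$ we are done. If not, then
$a^2m\le p^2\le\Lambda/2$, and \eqref{eq:high} gives $\norm{G^{>t}}_2^2\ge p/8$.
By \eqref{eq:influence}, $pt/8\le I(G)/4\le am$.
\end{proof}

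\begin{proof}[Proof of the nonexistence statements in Theorem~\ref{thm:contact}]
In (a) we have $\Lambda\le2p$, so the two lemmas give
$c(t+w)\le am/p\le16\sqrt{m/t}$.

In (b) we have $\Lambda\le w$ and $p\ge1/2$. Also $m\ge w$, since $q\ge2^{-m}$. It
suffices to show that $t^3\le Cm\Lambda^2$. If $a^2m>\Lambda/2$, then
Lemma~\ref{lem:bias-upper} gives $t<128\Lambda$, and so
$t^3\le mt^2\le Cm\Lambda^2$. Otherwise \eqref{eq:high} and \eqref{eq:influence}
give $tpq/2\le I(G)/4=qam/2$. Hence $t/2\le am\le8\Lambda\sqrt{m/t}$.
\end{proof}

\section{From contact to many terms}\label{sec:terms}

The next lemma is an elementary analytic relative of H\aa stad's switching
lemma~\cite{Has86}.

\begin{lemma}\label{lem:thin}
Let $H$ be a monotone DNF of width at most $W$, and fix an input $x$. Change each
$1$ of $x$ to $0$ independently with probability $\zeta$, and let $h_x(\zeta)$ be
the probability that $H$ rejects the result. Then the polynomial $h_x$ satisfies
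$|h_x(\zeta)|\le1$ for all complex $|\zeta|\le1/(2W)$.
\end{lemma}
\begin{proof}
Induct on $|x|$. If $H(x)=0$, then $h_x=1$. Otherwise $x$ satisfies a term
$\{i_1,\dots,i_v\}$ with $0\le v\le W$. Rejection requires that one of these bits
be changed. Conditioning on the first changed bit gives
\[
 h_x(\zeta)=\sum_{j=1}^v\zeta(1-\zeta)^{j-1}h^{(j)}(\zeta).
\]
Here $h^{(j)}$ is a polynomial of the same kind for a restriction of $H$ and an
input with fewer ones. Thus $|h_x(\zeta)|\le(1+|\zeta|)^v-1\le e^{1/2}-1<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:terms}]
For a function $g$ on the cube, let $\mu_g(\zeta)=\sum_S\widehat g(S)(-\zeta)^{|S|}$.
For $\zeta\in[0,1]$ this is the mean of $g$ on independent bits of mean
$(1-\zeta)/2$. Put $\mu_*(\zeta)=1-q(1+a\zeta)^m$. By \eqref{eq:coeff}, the
coefficient of $\zeta^j$ in $\mu_G-\mu_*$ has modulus at most $\xi m^j$ for
$j\le t$. Set
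\[
 W=\lceil\log(s/p)\rceil+2t,\qquad \sigma=am/p .
\]
Let $H$ be the disjunction of the terms of $G$ of width at most $W$, and define
\[
 \Phi(z)=p^{-1}(\mu_H-\mu_*)\bigl(z/(4W)\bigr).
\]

\paragraph{The first coefficients are small.}
List the terms of $G$ by increasing width, and let $G_{<T}$ be the disjunction of
those preceding $T$. Then $G-H=\sum_{|T|>W}x^T(1-G_{<T})$. For a summand $g$ with
$|T|=v$, apply Lemma~\ref{lem:thin} to $G_{<T}$ with the variables of $T$ set to
one. This gives $|\mu_g(\zeta)|\le|(1-\zeta)/2|^v\le2^{1-v}$ on
$|\zeta|=1/(2v)$. By Cauchy's estimate, the $j$th coefficient of $\mu_g$ has
modulus at most $2^{1-v}(2v)^j$.

For $j\le t$, this bound decreases in $v\ge2t$. So the $j$th coefficient of
$\mu_G-\mu_H$ has modulus at most $s2^{1-W}(2W)^j\le2p4^{-t}(2W)^j$. Therefore
\begin{equation}\label{eq:small-coeff}
 \bigl|[z^j]\Phi\bigr|\le3\cdot4^{-t}2^{-j}\qquad(0\le j\le t).
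\end{equation}

\paragraph{The function is bounded near a segment.}
Let $\zeta_0\in[0,1/2]$ and $|\zeta-\zeta_0|\le1/(4W)$. Write
$1-\zeta=(1-\zeta_0)(1-\zeta')$, so that $|\zeta'|\le1/(2W)$. Then
$\mu_H(\zeta)$ is the mean of $H(x)(1-h_x(\zeta'))$ over inputs $x$ with
independent bits of mean $(1-\zeta_0)/2$. By Lemma~\ref{lem:thin} and
monotonicity,
\[
 |\mu_H(\zeta)|\le2\mu_H(\zeta_0)\le2p .
\]
In particular, $|\mu_H'(0)|\le8pW$. Since $|\Phi'(0)|\le1$ and
$\mu_*'(0)=-qam$, we obtain $\sigma\le24W$.

Put $\zeta^*=4/\sigma$ and $z^*=4W\zeta^*$. By Lemma~\ref{lem:bias-lower},
$\zeta^*\le1/2$ when $t_0$ is large. If $z$ is within distance $1$ of $[0,z^*]$
and $\zeta=z/(4W)$, then $am|\zeta|\le10p$. Hence
$|\mu_*(\zeta)|\le p+e^{10p}-1\le296p$, and so $|\Phi(z)|\le300$. At the endpoint
we have $\mu_*(\zeta^*)\le p-4pq\le-p$ and $\mu_H(\zeta^*)\ge0$. Thus
$\Phi(z^*)\ge1$.

\paragraph{Propagating smallness.}
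By \eqref{eq:small-coeff} and Cauchy's estimate for the later coefficients,
$|\Phi|\le300\cdot4^{-t}$ on $|z|\le1/4$. Suppose $|\Phi|\le300\eta$ on the disc
of radius $1/4$ about some $z_0\in[0,z^*]$. Hadamard's three-circles theorem with
radii $1/4,1/2,1$ gives $|\Phi|\le300\sqrt\eta$ on the disc of radius $1/2$ about
$z_0$. That disc contains the disc of radius $1/4$ about $z_0+1/4$. After
$k=\lfloor4z^*\rfloor$ steps,
\[
 1\le\Phi(z^*)\le300\cdot4^{-t2^{-k}} .
\]
Hence $64W/\sigma\ge k\ge\log t-3$. By Lemma~\ref{lem:bias-lower},
\[
 \log s+\log(1/p)+2t+1\ \ge\ W\ \ge\ c\,(t+\log(m/p))\log t .
\]
For large $t_0$, the terms other than $\log s$ on the left total at most half of
the right side.
\end{proof}

\section{The realization theorem and the main constructions}\label{sec:realization}

The following theorem is proved in Sections~\ref{sec:profile}--\ref{sec:exact}.
We first derive the existence statements from it.

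\begin{theorem}[Realization theorem]\label{thm:realize}
There are absolute constants $A,C_0\ge1$ with the following property. Let $t\ge2$
and $m\ge C_0t$ be integers. Put $R=A\sqrt{mt}$ and
$\cW=\{k\in\mathbb Z:|2k-m|\le R\}$. Suppose $p_0\in(0,1]$ and $\delta>0$ satisfy
\begin{equation}\label{eq:params}
 1/100\le\delta R\le t,\qquad \delta m\ge C_0\bigl(t+\log(1/p_0)\bigr).
\end{equation}
Let $\Psi:\bits^m\to\mathbb R$ be a symmetric function such that
\begin{enumerate}
\item[(i)] $\norm\Psi_4\le2^tp_0$, and
$2^{-t}p_0\le\Psi(k)\le\min\{2^tp_0,2/3\}$ for $k\in\cW$;
\item[(ii)] $\Psi(k+1)\ge(1+\delta)\Psi(k)$ whenever $k,k+1\in\cW$;
\item[(iii)] $\sum_x\Psi(x)x^S$ is an integer for every $|S|\le t$.
\end{enumerate}
Then some monotone $G:\bits^m\to\bits$ satisfies $G^{\le t}=\Psi^{\le t}$.
\end{theorem}

In the next two proofs, $C$ is sufficiently large in terms of $A$ and $C_0$.

\begin{proof}[Proof of Theorem~\ref{thm:gap}(b)]
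Let $b$ be the integer power of two in $(1/(8R),1/(4R)]$. Take
\[
 \Psi=(1+by)/2,\qquad p_0=1/2,\qquad \delta=1/(8R).
\]
Then $\delta m=\sqrt{m/t}/(8A)$, so \eqref{eq:params} holds for $m\ge Ct^3$. On
$\cW$ we have $3/8\le\Psi\le5/8$ and $\Psi(k+1)-\Psi(k)=b$. Also
$\norm\Psi_4\le1$. The sum in (iii) equals $2^{m-|S|-1}(1+b|S|)$, which is an
integer because $m\ge t+1+\log(8R)$. Theorem~\ref{thm:realize} gives the required
function.
\end{proof}

\begin{proof}[Proof of the existence statements in Theorem~\ref{thm:contact}]
For $0<a\le1/2$, put $L_\pm=\prod_i(1\pm a\chi_i)$. Then
$|\ln L_\pm|\le aR+a^2m$ on $\cW$.

(a) Let $p=2^{-w}$, and let $a$ be the power of two in $(p/(16R),p/(8R)]$. Take
\[
 \Psi=1-qL_-,\qquad p_0=p,\qquad \delta=1/(50R).
\]
Condition \eqref{eq:params} follows from $m\ge Ct(t+w)^2$. Since $a^2m\le aR/8$,
on $\cW$ we have $|\ln L_-|\le p/7$ and hence $|\Psi-p|\le|L_--1|\le p/6$. There,
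\[
 \Psi(k+1)-\Psi(k)=\frac{2aq}{1+a}L_-(k)\ge\frac a2\ge\delta\Psi(k).
\]
Bonami's inequality, applied to each level, gives
$\norm{L_--1}_4\le\sum_{j\ge1}(a\sqrt{3m})^j\le p$. This proves (i) and (ii).

The sum in (iii) is $2^{m-|S|}\bigl(1-q(1-a)^{|S|}\bigr)$. It is an integer as
soon as
\begin{equation}\label{eq:divisible}
 m\ge t+w+t\log(1/a).
\end{equation}
This holds because $\log(1/a)\le w+\log(4m)$ and $m\ge Ct(t+w)^2$. The gate given
by Theorem~\ref{thm:realize} satisfies \eqref{eq:exact}.

(b) Contact of a given order implies contact of every lower order. We may
therefore increase $t$ to $\lfloor(mw^2/C)^{1/3}\rfloor$. Then $t\ge w$ and
$mw^2\ge Ct^3$, so $m\ge Ct$. Let $q=2^{-w}$, and let $a$ be the power of two in
$(w/(16R),w/(8R)]$. Take
\[
 \Psi=qL_+,\qquad p_0=q,\qquad \delta=a .
\]
We have $am\ge w\sqrt{m/t}/(16A)\ge\sqrt C\,t/(16A)$, so \eqref{eq:params} holds.
Again $a^2m\le aR/8$, and so $|\ln L_+|\le w/7$ on $\cW$. Together with
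$e^{1/7}/2<2/3$ and $\norm{L_+}_4^4\le e^{7a^2m}\le e^w$, this proves (i).
Condition (ii) holds because $\Psi(k+1)/\Psi(k)=(1+a)/(1-a)$.

The sum in (iii) is $2^{m-|S|}q(1+a)^{|S|}$. Here \eqref{eq:divisible} follows
from $a\ge t/m$, $w\le t$, and $m\ge Ct$. If $H$ is the function given by
Theorem~\ref{thm:realize}, then $G(x)=1-H(\one-x)$ is monotone and satisfies
\eqref{eq:exact}.
\end{proof}

\section{Constructing hard families from exact gates}\label{sec:sq}

We use the following covariance criterion, which is Lemma~3.1 of~\cite{FG26}
combined with the reduction in their Corollary~1.2.

\begin{lemma}[\cite{FG26}]\label{lem:covariance}
Let $H:\bits^n\to\bits$ be a random target, and put $V=\E\norm{H-\E H}_2^2$.
Suppose $\operatorname{Var}\ip Hg\le\kappa\norm g_2^2$ for every $g$. If
$0<\eps<V$, then for every SQ learner making $Q$ queries of tolerance $\tau$ there
is a valid oracle under which the learner achieves error at most $\eps$ with
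probability at most $4Q\kappa/\tau^2+\kappa/(V-\eps)^2$, averaged over $H$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Fix a small absolute constant $c_1>0$. Since $d\ge1/\eps_0$, we may assume that
$d$ is large in terms of $c_1$. With $C$ as in Theorem~\ref{thm:contact}, set
\[
 t=\lfloor c_1d\rfloor,\qquad w=\min\{t,\lfloor\tfrac12\log n\rfloor\},\qquad
 B=2^w,\qquad m=\lceil4Ct^3\rceil .
\]
Then $B\ge t^{10}$ and $Bm\le n/2$. Let $G$ be a monotone gate on $m$ variables
with $p=1/B$ and exact contact of order $t$. Lemma~\ref{lem:bias-upper} gives
\begin{equation}\label{eq:gate-influence}
 a^2m\le256p^2/t,\qquad I(G)=2qam=O(pt).
\end{equation}
Following~\cite{FG26}, split $Bm$ variables into $B$ ordered blocks by a uniformly
random permutation $\pi$, and let $F_\pi$ be the disjunction of $G$ over the
blocks. Then $I(F_\pi)\le B\,I(G)=O(t)$.

Put $N_\pi=1-F_\pi$, $L=q^B\prod_{i\le Bm}(1-a\chi_i)$, and
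$\Delta_\pi=N_\pi-L$. The function $L$ does not depend on $\pi$. By
\eqref{eq:exact}, $\widehat{\Delta_\pi}(S)=0$ unless $S$ has more than $t$
elements in some block. For a fixed $S$ with $|S|\le twm$, this event has
probability at most
\[
 B\binom{twm}{t+1}B^{-t-1}\le(ewm)^{t+1}B^{-t}\le B^{-t/2},
\]
since $ewm=O(t^4)\le B^{0.45}$.

Larger sets carry little weight. If $b(S)$ is the number of blocks that $S$ meets,
then
\[
 \sum_S2^{b(S)}\widehat{N_\pi}(S)^2=(q^2+2pq)^B\le1,\qquad
 \sum_S2^{b(S)}\widehat L(S)^2\le\bigl(q^2(1+2p)\bigr)^B\le1 .
\]
The second bound uses $(1+a^2)^m-1\le p$, which follows from
\eqref{eq:gate-influence}. A set with $|S|>twm$ has $b(S)>tw$. Hence
$\norm{\Delta_\pi}_2^2\le4$ and $\norm{\Delta_\pi^{>twm}}_2^2\le4B^{-t}$. Apply
Cauchy--Schwarz separately to the two ranges of $|S|$. For every $g$,
\[
 \E_\pi\ip{\Delta_\pi}g^2\le2\bigl(4B^{-t/2}+4B^{-t}\bigr)\norm g_2^2
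 \le\kappa\norm g_2^2,\qquad \kappa=16B^{-t/2}.
\]
This bounds $\operatorname{Var}\ip{F_\pi}g$, and it also gives
$\norm{\E_\pi N_\pi-L}_2^2\le\kappa$. As $d\to\infty$, we have $q^B\to e^{-1}$ and,
by \eqref{eq:gate-influence}, $\norm L_2^2=q^{2B}(1+a^2)^{Bm}\to e^{-2}$. Thus
$F_\pi$ has total variance $q^B-\norm{\E_\pi N_\pi}_2^2>1/5$.

Choose $r$ with $10\eps\le2^{-r}<20\eps$; note that $r\le\log d$. Let $H_\pi$ be
the conjunction of $F_\pi$ with $r$ fixed new variables, viewed as a function of
all $n$ variables. It is monotone, and for small enough $c_1$,
\[
 I(H_\pi)\le2^{-r}\bigl(I(F_\pi)+2r\bigr)=O(\eps(t+\log d))\le\eps d=K .
\]
The conjunction multiplies both the total variance and the covariance bound by
$2^{-r}$, and unused variables change neither. So Lemma~\ref{lem:covariance}
applies with $V\ge2\eps$ and the same $\kappa$. Since
$\kappa/\eps^2\le\kappa d^2\le1/3$, a successful learner has
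\[
 Q\tau^{-2}\ge\frac1{12\kappa}=\frac{B^{t/2}}{192}\ge\min\{n,2^d\}^{cd}.\qedhere
\]
\end{proof}

\section{Constructing a bounded profile with the same moments}\label{sec:profile}

From now on we assume the hypotheses of Theorem~\ref{thm:realize}. We choose $A$
large, and then $C_0$ large in terms of $A$. In particular, $8\le R\le m/4$, and
$\delta\le\sqrt{t/m}$ is as small as we wish. Hoeffding's inequality gives
$\Prb(|y|>\rho)\le2e^{-\rho^2/(2m)}$. For $\deg P\le t$, Cauchy--Schwarz and
Bonami's inequality then give
\begin{equation}\label{eq:window}
 \E\bigl[P^2\one_{\{|y|\le R/2\}}\bigr]
 \ge\bigl(1-3^t\sqrt2\,e^{-A^2t/16}\bigr)\norm P_2^2\ge\tfrac12\norm P_2^2 .
\end{equation}

\begin{lemma}\label{lem:profile}
There are a symmetric function $\psi$ with $\psi^{\le t}=\Psi^{\le t}$ and an
interval of levels $\cJ\supseteq\cW$ with $\min\cJ=\min\cW$, such that $\psi=0$
below $\cJ$, $\psi=1$ above $\cJ$, and
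\[
 2^{-t-1}p_0\le\psi(k)\le\tfrac34\quad(k\in\cJ),\qquad
 \psi(k+1)\ge(1+\delta/2)\psi(k)\quad(k,k+1\in\cJ).
\]
\end{lemma}
\begin{proof}
Let $\psi_0$ equal $0$ below $\cW$ and $\Psi$ on $\cW$. Above $\cW$, continue it
geometrically with ratio $1+\delta$ as long as its value is at most $3/4$, and set
it to $1$ from then on. Let $\cJ=\{k:0<\psi_0(k)<1\}$. Pointwise,
$\psi_0\le\frac43\,2^tp_0e^{\delta|y|/2}$. Since $\delta^2m\le t/A^2$, we have
$\E e^{2\delta|y|}\le2e^{2t/A^2}$, and so $\norm{\psi_0}_4\le4^tp_0$. The
difference $\Psi-\psi_0$ vanishes on $\cW$. Hence
\[
 \norm{\Psi-\psi_0}_2\le\norm{\Psi-\psi_0}_4\,\Prb(|y|>R)^{1/4}
 \le2\cdot8^te^{-A^2t/8}p_0 .
\]

We restore the moments by a correction inside $\cW$. Let
$\phi=\max\{0,\min\{1,3-4|y|/R\}\}$. It equals $1$ for $|y|\le R/2$, and it
vanishes at the endpoints of $\cW$ and beyond. Between consecutive levels it
changes by at most $8/R$. The map $P\mapsto(\phi P)^{\le t}$ is self-adjoint on
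the symmetric polynomials of degree at most $t$. By \eqref{eq:window}, its
eigenvalues are at least $1/2$. So there is such a polynomial $P$ with
\[
 (\phi P)^{\le t}=(\Psi-\psi_0)^{\le t},\qquad
 \norm P_2\le4\cdot8^te^{-A^2t/8}p_0 .
\]
Set $\psi=\psi_0+\phi P$. Then $\psi^{\le t}=\Psi^{\le t}$.

To bound $P$ on $\cW$, use the generating function
\[
 E_k(\zeta)=(1+\zeta)^k(1-\zeta)^{m-k}=\sum_j\binom mj^{1/2}u_j(k)\zeta^j .
\]
For $k\in\cW$, $1\le j\le t$, and $|\zeta|=\sqrt{j/m}$, we have
\[
 |E_k(\zeta)|\le e^{R|\zeta|+m|\zeta|^2/2}\le e^{2At},\qquad
 |E_{k+1}(\zeta)-E_k(\zeta)|=\Bigl|\frac{2\zeta E_k(\zeta)}{1-\zeta}\Bigr|
 \le\frac{4At}Re^{2At}.
\]
Since $\binom mj\ge(m/j)^j$, Cauchy's estimate gives the same two bounds for
$|u_j(k)|$ and $|u_j(k+1)-u_j(k)|$. They also hold for $j=0$. Expanding $P$ in the
$u_j$ and using $4At\sqrt{t+1}\le e^{At}$, we obtain, for $k\in\cW$,
\[
 |P(k)|\le\eta,\qquad |P(k+1)-P(k)|\le\eta/R,\qquad \eta=e^{3At}\norm P_2 .
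\]
For large $A$ we have $\eta\le10^{-4}2^{-t}p_0\le10^{-4}\Psi(k)$. This proves the
bounds on $\psi(k)$. Since $1/R\le100\delta$, for $k,k+1\in\cW$ we also get
\[
 \psi(k+1)-\psi(k)\ge\delta\Psi(k)-9\eta/R\ge0.9\,\delta\Psi(k)\ge\delta\psi(k)/2 .
\]
From the upper endpoint of $\cW$ onward, $\psi=\psi_0$, which has the required
properties by construction.
\end{proof}

\section{Realizing the profile by random monotone functions}\label{sec:random}

Put $\gamma=\delta/20$ and $\ell=\lfloor\delta m/100\rfloor$. Define
$\psi^\pm=(1\pm\gamma)\psi$ on $\cJ$, and $\psi^\pm=\psi$ elsewhere. On $\cJ$ we
have $\psi^\pm\le4/5$.

\begin{lemma}\label{lem:sandwich}
There are Boolean functions $g^-\le g^+$, both vanishing on the levels below
$\cW$, such that every Boolean $g$ with $g^-\le g\le g^+$ is monotone, and
\[
 \norm{(g^\pm-\psi^\pm)^{\le2t}}_2\le2^{t+1}(3/4)^{\ell/2}.
\]
\end{lemma}
\begin{proof}
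Give each $\ell$-subset $T\subseteq[m]$ an independent exponential variable $Z_T$
of mean one. Let $Z(x)=\min\{Z_T:x^T=1\}$, a nonincreasing function of $x$. For
$k\in\cJ$ and $|x|=k$, define
\[
 \lambda_k^\pm=-\binom k\ell^{-1}\ln\bigl(1-\psi^\pm(k)\bigr),\qquad
 g^\pm(x)=\one_{\{Z(x)\le\lambda_k^\pm\}} .
\]
On the other levels set $g^\pm=\psi$. Then $g^-\le g^+$ and
$\E g^\pm(x)=\psi^\pm(x)$ for every $x$.

If $k,k+1\in\cJ$, then $k\ge3m/8$, and so
\[
 \frac{\psi^-(k+1)}{\psi^+(k)}\ge\Bigl(1+\frac\delta2\Bigr)\frac{1-\gamma}{1+\gamma}
 \ge1+\frac\delta{20}\ge1+\frac\ell{k+1-\ell}
 =\frac{\binom{k+1}\ell}{\binom k\ell}.
\]
Since $-\ln(1-u)/u$ increases with $u$, this gives $\lambda_k^+\le\lambda_{k+1}^-$.
Thus $g^+(x)\le g^-(x')$ whenever $x<x'$ and both weights lie in $\cJ$. If one of
the weights is outside $\cJ$, the same inequality holds because $g^+(x)=0$ or
$g^-(x')=1$. Every Boolean function between $g^-$ and $g^+$ is therefore monotone.

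Fix either sign and omit it from the notation. For $|x|,|x'|\in\cJ$, put
$\omega=\min\{\lambda_{|x|},\lambda_{|x'|}\}\binom{|x\wedge x'|}\ell$. By
independence of the $Z_T$,
\[
 \operatorname{Cov}\bigl(g(x),g(x')\bigr)
 =\Prb\bigl(g(x)=g(x')=0\bigr)(1-e^{-\omega})
 \le\omega\le2\binom{|x\wedge x'|}\ell\Big/\binom{|x|}\ell .
\]
For other weights the covariance is zero. Let $X$ be uniform, and obtain $X'$ by
flipping each bit independently with probability $1/4$. Given $X$, the ratio of
binomial coefficients has mean $(3/4)^\ell$. With $h=g-\psi$, the Fourier formula
for noise stability gives
\[
 \E_Z\sum_S2^{-|S|}\widehat h(S)^2=\E_Z\E_{X,X'}[h(X)h(X')]\le2(3/4)^\ell .
\]
Hence $\E_Z\norm{h^{\le2t}}_2^2\le2\cdot4^t(3/4)^\ell$. Add the bounds for the two
signs, and choose an outcome for which the sum is at most its expectation.
\end{proof}

\section{Matching the moments exactly}\label{sec:exact}

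Let $D=\sum_{j\le t}\binom mj$ be the number of moment constraints. We first
reserve an antichain on which small integer errors can be cancelled.

\begin{lemma}\label{lem:absorb}
There are an antichain $\cB\subseteq\{x:|x|<m/4\}$ and a subset
$\cB_0\subseteq\cB$ with the following properties. The up-set generated by $\cB$
has measure at most $2^{-m/20}$. For all integers $(z_U)_{|U|\le t}$ with
$|z_U|\le D$, there is $\cB_1\subseteq\cB$ such that
\[
 \sum_{x\in\cB_1}x^U-\sum_{x\in\cB_0}x^U=z_U\qquad(|U|\le t).
\]
\end{lemma}
\begin{proof}
Let $M=8^{\lceil m/10^4\rceil}$. Since $m\ge C_0t$ and $D\le(em/t)^t$, we may
assume $4^{t+1}D\le M^{1/3}$ and $3t+2\le m/100$. Put
$P_U(x)=\prod_{j\in U}(x_j-1/8)$.

\paragraph{Base points.}
For each $|S|\le t$, each sign $\epsilon$, and each $i\le M$, independently draw
$v_{S,\epsilon,i}\in\bits^m$ with independent bits of mean $1/8$. We require the
following.
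\begin{enumerate}
\item[(1)] Every base point has weight between $m/10$ and $m/6$.
\item[(2)] For any two base points $v,v'$ with different indices, at least $m/20$
coordinates have $v_j=1$ and $v'_j=0$.
\item[(3)] $\bigl|\sum_{i\le k}P_U(v_{S,\epsilon,i})\bigr|\le M^{2/3}$ for all
$S$, $\epsilon$, $k\le M$, and $1\le|U|\le t$.
\end{enumerate}
There are at most $M^{4/3}$ base points. By Hoeffding's inequality, each instance
of (1) or (2) fails with probability at most $2e^{-m/800}$. Each of the at most
$2D^2M$ instances of (3) fails with probability at most $2e^{-M^{1/3}/2}$. Since
$m$ is large, a union bound gives base points satisfying all three conditions.

\paragraph{Switches.}
Fix $v=v_{S,\epsilon,i}$. Outside $S$, choose distinct coordinates $a_0,\dots,a_t$
where $v$ is $1$, and $b_0,\dots,b_{2t}$ where $v$ is $0$. For $T\subseteq S$ and
$J\subseteq\{0,\dots,t\}$, obtain $x(T,J)$ from $v$ as follows. Overwrite the
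coordinates in $S$ by the indicator of $T$. Then, for each $j\in J$, set
coordinate $a_j$ to $0$ and coordinate $b_{j+|T|}$ to $1$. The \emph{switch} at
$v$ consists of the points $x(T,J)$ with $J\ne\varnothing$, carrying the signs
$\epsilon(-1)^{|S\setminus T|+|J|+1}$.

Let $|U|\le t$. For fixed $T$, the value $P_U(x(T,J))$ has degree at most $t$ in
the $t+1$ indicator variables of $J$. Its alternating sum over all $J$ therefore
vanishes. So the signed sum of $P_U$ over the switch equals
\begin{equation}\label{eq:switch}
 \epsilon\sum_{T\subseteq S}(-1)^{|S\setminus T|}P_U(x(T,\varnothing))
 =\begin{cases}\epsilon P_{U\setminus S}(v)&\text{if }S\subseteq U,\\
 0&\text{otherwise.}\end{cases}
\end{equation}

All points of a switch have the same weight outside $S$. If $x(T,J)\le x(T',J')$,
the two points must agree outside $S$. The coordinates $a_j$ then force $J=J'$.
Since $J$ is nonempty, the coordinates $b_j$ force $|T|=|T'|$, and so $T=T'$. Thus
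the points of a switch are distinct and incomparable. Each differs from $v$ in at
most $3t+2\le m/100$ coordinates, so by (2) points of different switches are also
incomparable.

Let $\cB$ be the union of the switches, and let $\cB_0$ be the set of their
negative points. We have $|\cB|\le M^{4/3}$, and by (1) all weights in $\cB$ lie
in $[0.09m,m/4)$. The generated up-set has measure at most
$M^{4/3}2^{-0.09m}\le2^{-m/20}$.

\paragraph{Solving the integer equations.}
Start from $\cB_0$. To \emph{use} a switch is to replace its negative points by its
positive points. Regard $z$ as the linear functional on multilinear polynomials of
degree at most $t$ with $z(x^U)=z_U$. Let $\rho$ be $z$ minus the signed sums of
the switches used so far. We process the sets $U$ in order of increasing size,
making $\rho(P_U)=0$ each time.

When $U$ is reached, $\rho$ vanishes on all polynomials of degree less than $|U|$.
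Hence $\rho(P_U)=\rho(x^U)$ is an integer. The switches already used for each
$S\subsetneq U$ form an initial segment of one list. By (3) and \eqref{eq:switch},
\[
 |\rho(P_U)|\le2^tD+2^tM^{2/3}\le M .
\]
Use the first $|\rho(P_U)|$ switches with $S=U$ and with $\epsilon$ equal to the
sign of $\rho(P_U)$. By \eqref{eq:switch}, this makes $\rho(P_U)=0$ and does not
disturb the earlier sets. At the end $\rho=0$, and the current set is $\cB_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:realize}]
Take $g^\pm$ from Lemma~\ref{lem:sandwich}, and $\cB,\cB_0$ from
Lemma~\ref{lem:absorb}. Let $\cU$ be the set of points lying strictly above some
point of $\cB$. It is disjoint from $\cB$, and $\cU\cup\cB_1$ is an up-set for
every $\cB_1\subseteq\cB$. Define
\[
 f^\pm=g^\pm\vee\one_{\cU\cup\cB_0},\qquad \cA=\{x:f^-(x)\ne f^+(x)\}.
\]
Any Boolean $f$ with $f^-\le f\le f^+$ equals
$(f\wedge g^+)\vee\one_{\cU\cup\cB_0}$. The function $f\wedge g^+$ is monotone by
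Lemma~\ref{lem:sandwich}, and it vanishes on $\cB$. Hence $f$ is monotone, and it
remains monotone after any change of its values on $\cB$.

\paragraph{The fractional solution.}
The two lemmas give
\[
 \norm{(f^\pm-\psi^\pm)^{\le2t}}_2\le\theta,\qquad
 \theta=2^{t+1}(3/4)^{\ell/2}+2^{-m/40}.
\]
Put $\beta=\gamma2^{-t-2}p_0$. By \eqref{eq:params},
$(\delta m)^3\ge C_0t\,(m/(100R))^2\ge m$. It follows that
$\log(1/\beta)=O(t+\log(1/p_0)+\log m)$. It also follows, using \eqref{eq:params}
and $m\ge C_0$, that $\ell$ and $m$ exceed any prescribed constant multiple of
$t+\log(1/p_0)+\log m$ once $C_0$ is large. We may therefore assume
\[
 2\theta\le3^{-t}\beta^{3/2}.
\]

Let $P$ have degree at most $t$ and $\norm P_2=1$. Then $P^2$ has degree at most
$2t$, and $\norm{P^2}_2\le3^t$. On $\cW$ we have $\psi^+-\psi^-\ge4\beta$. By
\eqref{eq:window},
\[
 \E[\one_\cA P^2]\ge\E[(\psi^+-\psi^-)P^2]-2\theta3^t\ge2\beta-2\theta3^t\ge\beta .
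\]
H\"older's inequality gives
$\E[\one_\cA P^2]\le\E[\one_\cA|P|]^{2/3}\,\E[P^4]^{1/3}$. Thus
$\E[\one_\cA|P|]\ge3^{-t}\beta^{3/2}\ge2\theta$.

The compact convex set $\{(u\one_\cA)^{\le t}:\norm u_\infty\le1/2\}$ has support
function $P\mapsto\frac12\E[\one_\cA|P|]$. By the separation theorem, it contains
every polynomial of degree at most $t$ and $L^2$ norm at most $\theta$. In
particular, it contains $(\psi-(f^-+f^+)/2)^{\le t}$. Adding the corresponding
$u\one_\cA$ to $(f^-+f^+)/2$ gives a real function $f$ with
\begin{equation}\label{eq:polytope}
 f^-\le f\le f^+,\qquad f^{\le t}=\psi^{\le t}=\Psi^{\le t}.
\end{equation}

\paragraph{Rounding.}
The solutions of \eqref{eq:polytope} form a nonempty polytope, cut out of a box by
$D$ linear equations. A vertex $f$ of this polytope has at most $D$ values outside
$\bits$. The Boolean function $\lfloor f\rfloor$ lies between $f^-$ and $f^+$. For
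$|U|\le t$, the number
\[
 z_U=\sum_x\bigl(\Psi(x)-\lfloor f(x)\rfloor\bigr)x^U
    =\sum_x\bigl(f(x)-\lfloor f(x)\rfloor\bigr)x^U
\]
lies in $[0,D]$, and it is an integer by (iii). Take $\cB_1$ from
Lemma~\ref{lem:absorb}. On $\cB$, the function $\lfloor f\rfloor$ equals
$\one_{\cB_0}$; replace it there by $\one_{\cB_1}$. The resulting function $G$ is
monotone and satisfies $\sum_xG(x)x^U=\sum_x\Psi(x)x^U$ for all $|U|\le t$. That
is, $G^{\le t}=\Psi^{\le t}$.
\end{proof}

\section*{Acknowledgments}

\paragraph{Use of generative AI.}
The results and text of this paper were produced by Claude (Anthropic). The proofs
have not been checked in a proof assistant.

\end{document}
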